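# How Often Must a Robust Plan Be Revised? A Horizon-Free Square-Root Law for Multistage Planning under Budgeted Cost Disruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner facing a budget of disruptions may keep one plan or re-plan after every period. This study quantifies the loss between these extremes. The feasible set is arbitrary. Each action is fixed before the disruption of its stage is seen, and a disruption adds a non-negative cost to that stage without affecting feasibility or later costs.

For the polyhedral budget set, with costs linear in the disruptions, $K$ two-way reviews suffice to come within a fraction $\sqrt{2/(\pi(K+1))}$ of the fully adaptive price of robustness. Each review date is fixed at the preceding review, and at most $2^K$ plans are used. For the discrete set with budget $\Gamma>K$, the fraction is at most $3/\sqrt{K+1}$. Neither bound depends on the horizon or the dimension. For integer $\Gamma\ge 8(K+1)$ this order is optimal, even among policies that revise at $K$ arbitrary times. For sufficiently large budgets, the worst-case loss with $M$ plans is therefore $\Theta(1/\sqrt{\log M})$.

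For the discrete set, the worst-case loss with $K$ revisions is determined up to constants for every $K\le\Gamma$. With $m$ cardinality budgets, the worst-case number of revisions needed for a small loss $\varepsilon$ is $m/\varepsilon^2$ up to a logarithmic factor. The upper bounds establish existence; no efficient construction is claimed.

**Keywords:** robust optimisation; budgeted uncertainty; multistage planning; finite adaptability; plan revision

**MSC:** 90C17; 90C39; 90C47

## 1. Introduction

Transport capacity, routes and production schedules are committed before the disruptions that affect them are known. Under budgeted uncertainty, every observed disruption reduces the number that can still occur, so changing the plan can lower its worst-case cost. However, changes must be negotiated and communicated, and a policy that reacts to everything may need a separate plan for every scenario.

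Karbassi Yazdi, Durán and Derpich [1] study monthly truck capacity under the Bertsimas–Sim budget [2]. They identify the budget at which a plan fixed in advance switches from nominal to protected capacity. They also introduce a model with separate demand and capacity budgets, and leave the value of revising the plan to future research.

Three gaps arise when this question is posed for general planning problems. First, known guarantees for a limited number of plans typically depend on the dimension or on continuity, and mostly concern two stages. Second, it is unclear whether continuous monitoring is worth more than a few scheduled reviews. Third, the effect of several interacting budgets on the need for revision is unknown. The corresponding research questions are:

**RQ1:** Can a number of reviews that is independent of the horizon and the feasible set recover nearly all the value of full adaptivity?

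**RQ2:** What is the best possible rate, and does it improve when revisions can be made at any time?

**RQ3:** How does the answer change with several budgets and nonlinear stage costs?

The contributions concern problems in which a disruption changes only the cost of its own stage (Section 3.1).

First, $K$ scheduled two-way reviews are shown to lose only $O(1/\sqrt{K+1})$ of the price of robustness (RQ1). This holds for every polyhedral budget with linear disruption costs, and for every discrete budget $\Gamma>K$. No convexity or continuity in the decisions is required.

Second, a matching lower bound is proved for all policies with $K$ revisions when $\Gamma\ge8(K+1)$ is an integer (RQ2). Scheduled reviews, menus of $2^K$ plans and arbitrary revisions then have the same worst-case rate.

Third, with $m$ cardinality budgets and arbitrary stage costs, $O(m\varepsilon^{-2}\log(2m/\varepsilon))$ revisions suffice for loss $\varepsilon$, and order $m\varepsilon^{-2}$ can be necessary for small $\varepsilon$ (RQ3).

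Section 2 reviews earlier work, Section 3 defines the model, and Section 4 states the results. Sections 5 and 6 discuss implications and limitations. Appendix A contains all proofs.

## 2. Literature Review

### 2.1. Adaptivity Under Budgeted Uncertainty

Static budgeted problems are solved by charging one price per unit of budget and paying every deviation in excess of that price [2,3]. The threshold in [1] is obtained in this way. Adjustable decisions were introduced by Ben-Tal et al. [4]. Mannor et al. [5] solve adaptive problems with a bounded number of deviations by dynamic programming on the state and the remaining budget. Goerigk et al. [6] prove PSPACE-hardness for related multistage combinatorial problems. Guarantees for affine and piecewise affine policies [7,8] concern covering problems with continuous decisions, and their ratios can grow with the dimension.

### 2.2. Few Plans and Few Revisions

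Bertsimas and Caramanis [9] introduced finite adaptability, in which a limited number of plans is prepared. For two stages, the number needed for optimality can be bounded in terms of the dimension in several settings [10,11]. In general, the gap need not vanish as plans are added [12]. Under Hölder continuity with exponent $\alpha$, Rezaei et al. [13] obtain the rate $O(M^{-\alpha/n})$ for $M$ regions and $n$ uncertain parameters. Here $n$ would be the horizon.

The notion of a revision used below is that of Wang et al. [14], who study $K$-revision stochastic programmes. They bound the loss for a hypercube problem and show that it can be arbitrarily large for lot sizing.

### 2.3. Online Algorithms

Several proof ideas come from online algorithms. The rising price in Theorem 1 resembles the reservation prices of one-way trading and $k$-search [15,16]. For $K=0$, its constant is the one known from online $b$-matching [17]. The exponential prices in Proposition 2 follow online packing [18]. A $1/\sqrt K$ rate also occurs in online convex optimisation with $K$ switches [19], where the benchmark is one fixed action rather than an adaptive policy.

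### 2.4. Comparison of Related Studies

Table 1 compares the closest guarantees.

**Table 1.** Guarantees for restricted adaptivity.

| Ref. | Setting | Restriction | Guarantee |
|---|---|---|---|
| [1] | Monthly capacity | One plan | Break-even budget |
| [10,11] | Two-stage robust | $M$ plans | Exact for dimension-dependent $M$ |
| [13] | Hölder-continuous problems | $M$ regions | $O(M^{-\alpha/n})$ |
| [14] | Multistage stochastic | $K$ revisions | Problem-specific; can be unbounded |
| This study | Multistage, any feasible set, stage-local disruptions | $K$ reviews, $2^K$ plans or $K$ revisions | $\Theta(1/\sqrt{K+1})$ for integer $\Gamma\ge8(K+1)$ |

## 3. Methodology

### 3.1. Modelling Assumptions

**A1—Plans.** A plan is a sequence of actions $x=(x_1,\dots,x_T)$ in an arbitrary non-empty set $X$. Its nominal cost $f(x)$ is bounded below, and $N=\inf_X f$.

**A2—Stage-local disruptions.** Stage $t$ has an *exposure* $g_t(x)\ge0$ that depends only on $x_1,\dots,x_t$. The cost in scenario $y$ is
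$$J(x,y)=f(x)+\sum_{t=1}^T y_t\,g_t(x). \tag{1}$$

**A3—Budget.** Scenarios belong to one of the sets
$$\mathcal U_d(\Gamma)=\Big\{y\in\{0,1\}^T:\sum_t y_t\le\Gamma\Big\},\qquad \mathcal U_p(\Gamma)=\Big\{y\in[0,1]^T:\sum_t y_t\le\Gamma\Big\}.$$
The budget is a positive integer for the discrete set $\mathcal U_d$ and a positive real number for the polyhedral set $\mathcal U_p$.

**A4—Timing.** A policy is a map $y\mapsto x(y)\in X$ in which $x_t(y)$ depends only on $y_1,\dots,y_{t-1}$. Its cost is $\sup_yJ(x(y),y)$. The infimum over all policies is denoted by $A$.

Model M1 of [1], restricted to nominal and worst-case demands, satisfies these assumptions. Its exposure is the difference between the worst-case and nominal recourse costs of a month. Integrality, emission caps and any other constraints linking the months can be placed in $X$. Budgeted combinatorial problems [3] are also covered when each cost is observed after the corresponding variable is fixed.

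### 3.2. Policy Classes and Notation

A *node* is a prefix $(x_1,\dots,x_t)$ of a plan, and the root is the empty prefix. Three restrictions on policies are considered.

- **Scheduled reviews.** A *review tree* at node $v$ is either a single plan extending $v$, or a path from $v$ to a node $w$ followed by two review trees at $w$. The planner follows the path and, after the stage of $w$, selects one subtree in the light of the past. A policy has $K$ reviews if it follows a review tree of depth at most $K$ at the root.
- **Menus.** A policy uses $M$ plans if $x(y)$ takes at most $M$ values.
- **Revisions.** At stage $t$ the planner holds an *incumbent* plan $x^t\in X$. It depends only on $y_1,\dots,y_{t-1}$ and agrees with the policy's first $t$ actions. A policy has $K$ revisions if incumbents can be chosen so that, in every scenario, $x^{t+1}\ne x^t$ for at most $K$ values of $t$.

The fully adaptive price of robustness is $A-N$. Let $A'$ be the infimum of the cost over a restricted class. The *loss* of that class is the least $\varepsilon\ge 0$ such that
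$$A'-A\le\varepsilon\,(A-N) \tag{2}$$
for every horizon and every instance with the given budget set. The three losses are written $\varepsilon^{\rm sch}_K$, $\varepsilon^{\rm menu}_M$ and $\varepsilon^{\rm rev}_K$. If $f\ge0$, then (2) implies $A'\le(1+\varepsilon)A$.

**Lemma 1 (Ordering of the classes).** *If $2^K\le M<2^{K+1}$, then $\varepsilon^{\rm rev}_K\le\varepsilon^{\rm menu}_M\le\varepsilon^{\rm sch}_K$.*

## 4. Results

### 4.1. The Square-Root Law

**Theorem 1 (Square-root law).** *Suppose that A1–A4 hold, and let $K\ge0$ be an integer.*

*(a) Under $\mathcal U_d(\Gamma)$, let $\delta$ be an integer with $(K+1)\delta\ge\Gamma$, and let $B$ be binomial with $\Gamma+K$ trials and success probability $1/(1+\delta)$. Then*
$$\varepsilon^{\rm sch}_K\le\frac{\Pr(B=K)}{\Pr(B>K)}. \tag{3}$$
*Moreover, $\varepsilon^{\rm sch}_K\le3/\sqrt{K+1}$ whenever $K<\Gamma$.*

*(b) Under $\mathcal U_p(\Gamma)$, for every $\Gamma>0$ and with $Q$ Poisson of mean $K+1$,*
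$$\varepsilon^{\rm sch}_K\le\frac{\Pr(Q=K)}{\Pr(Q>K)}\le\sqrt{\frac{2}{\pi(K+1)}}. \tag{4}$$

*(c) Under either set, for every integer $\Gamma\ge8(K+1)$,*
$$\varepsilon^{\rm rev}_K\ge\frac1{128\sqrt{K+1}}. \tag{5}$$

The upper bound has two ingredients. First, a near-optimal adaptive policy is fed artificial disruptions whenever its exposure exceeds a rising price. This produces a plan that can be left at *any* date, provided that exactly $\delta$ real disruptions have occurred.

Second, the cost of leaving at a given date is concave in the number of disruptions. Each date is therefore safe either for all counts of at least $\delta$, or for all counts of at most $\delta$. Two adjacent dates of opposite type cover every scenario, and all other dates can be discarded. This removes the dependence on the horizon.

By Lemma 1, for $M\ge2$ and integer $\Gamma\ge8(\lfloor\log_2M\rfloor+1)$,
$$\varepsilon^{\rm menu}_M=\Theta\big(1/\sqrt{\log M}\big).$$
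For the polyhedral set, the number of plans needed to guarantee a small loss $\varepsilon$ at every budget is thus $2^{\Theta(1/\varepsilon^2)}$. Table 2 evaluates the guarantee.

**Table 2.** The Poisson bound in (4).

| Reviews $K$ | 0 | 1 | 3 | 9 | 99 |
|---|---|---|---|---|---|
| Bound on the loss | 0.582 | 0.456 | 0.345 | 0.231 | 0.078 |

### 4.2. Small Discrete Budgets

Under $\mathcal U_d(\Gamma)$, every policy has at most $\Gamma$ revisions. The next result describes the whole transition to zero loss. It also bounds the menu size when the budget is too small for Theorem 1(a) to give the required accuracy.

**Proposition 1 (All discrete budgets).** *Suppose that A1–A4 hold with $\mathcal U_d(\Gamma)$.*

*(a) For all $0\le K\le\Gamma$,*
$$\frac{\lambda}{128}\le\varepsilon^{\rm rev}_K\le8\lambda,\qquad\text{where }\lambda=\sqrt{\frac1{K+1}-\frac1{\Gamma+1}}.$$

*(b) For $0<\varepsilon\le1$, review trees with at most $(17/\varepsilon)^\Gamma$ leaves have loss at most $\varepsilon$. Consequently, $(17/\varepsilon)^{\lceil9/\varepsilon^2\rceil}$ leaves suffice for every $\Gamma$.*

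### 4.3. Several Budgets and Nonlinear Stage Costs

Assumptions A2 and A3 can be relaxed as follows. Stage $t$ has a shock $\xi_t$ in a compact set $\Xi_t$ containing $0$. The shock costs $\ell_t(x_1,\dots,x_t,\xi_t)$ and uses amounts $a_t(\xi_t)\in\mathbb R_+^m$ of $m$ budgets. Both functions are continuous in $\xi_t$ and vanish at $\xi_t=0$. A scenario is admissible if $\sum_ta_t(\xi_t)\le1$ componentwise, and its cost is $f+\sum_t\ell_t$.

A budget is *$\rho$-fine* if no shock uses more than $\rho$ of it. It is *$\rho$-coarse* if every shock uses either none or at least $\rho$ of it. A cardinality budget, whose usages lie in $\{0,1/\Gamma\}$, is always one or the other.

**Proposition 2 (Several budgets).** *Consider the model of this subsection.*

*(a) Let $0<\varepsilon\le1$ and $\rho=\varepsilon^2/(100\ln(20m/\varepsilon))$. If every budget is $\rho$-fine or $\rho$-coarse, then policies with at most $m/\rho$ revisions have loss at most $\varepsilon$.*

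*(b) With $m$ cardinality budgets, each equal to $\Gamma$, policies with at most $m\Gamma/2$ revisions have loss at least $1/(16\sqrt\Gamma)$.*

*(c) Without a restriction on shock sizes, the loss is infinite for every $K$, even when $m=1$.*

Part (a) covers the joint demand–capacity model of [1] with its four extreme monthly states, for any two integer budgets. It also covers their nonlinear recourse over the full polyhedral set when $\Gamma\ge1/\rho$. Taking $\Gamma$ of order $\varepsilon^{-2}$ in part (b) shows that part (a) is tight up to its logarithm.

## 5. Discussion and Managerial Implications

### 5.1. Theoretical Implications

**Finite adaptability has a dimension-free rate.** The scenario space has dimension $T$, yet the number of plans needed does not grow with $T$. The rate in $M$ is only logarithmic, and Theorem 1(c) shows that this cannot be improved uniformly over instances.

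**Near-optimal policies have short descriptions.** For a discrete budget and fixed $\varepsilon$, Proposition 1(b) gives a policy consisting of a constant number of plans. Its exact worst-case cost follows from recursion (A1) below. If plans have polynomial length, and feasibility and costs can be evaluated in polynomial time, then the policy can also be stored and checked in polynomial time.

### 5.2. Managerial Insights

**Insight 1—Scheduled reviews achieve the optimal worst-case order.** For large budgets, the freedom to revise at any time improves the guarantee by at most a constant factor.

**Insight 2—A review needs little information.** Under the discrete budget, the best branch of a review tree depends only on the number of disruptions so far.

### 5.3. Generalisability and Boundary Conditions

The restriction to stage-local effects is essential. With cost $\sum_{t<T}|x_{t+1}-y_t|$ and free binary actions, full adaptivity costs nothing. A menu achieves this only if it has a plan for every pattern $(y_1,\dots,y_{T-1})$. Models in which disruptions carry over, such as backlogged demand, therefore need separate treatment.

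## 6. Conclusions, Limitations, and Future Research

### 6.1. Conclusions

Under A1–A4 and for integer $\Gamma\ge8(K+1)$, the worst-case loss from $K$ reviews, $2^K$ plans or $K$ revisions is of order $1/\sqrt{K+1}$. The upper bound holds for every horizon and feasible set. With several cardinality budgets, the required number of revisions grows almost linearly with their number.

### 6.2. Limitations

The constructions start from a near-optimal adaptive policy and do not show how to find one efficiently. The upper and lower constants differ. Logarithmic gaps remain in the exponent of the uniform bound in Proposition 1(b) and in Proposition 2. The lower bounds use purpose-built instances, so a particular model such as that of [1] may lose much less.

### 6.3. Future Research

Open questions include the sharp constant in Theorem 1, horizon-free menus under several budgets, and the classes of feasible sets for which good review trees can be computed in polynomial time.

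## Appendix A. Proofs

In all upper bounds, $f$ is shifted so that $N=0$, and hence $f\ge0$. A number $b>A$ is fixed, and the result follows by letting $b\downarrow A$.

### A.1. Preliminary Results

**Proof of Lemma 1.** A review tree of depth $K$ has at most $2^K$ leaves, which gives the second inequality. The first uses the heavy-path decomposition [20]. Given a menu, designate at each node a child through which the largest number of menu plans pass. Take as incumbent the plan that follows designated children from the current node. The incumbent changes only when the policy enters another child, and the number of remaining plans is then at least halved. There are thus at most $\lfloor\log_2M\rfloor=K$ revisions. □

For a review tree $\tau$ at a node of length $t$, let $V_\tau(k)$ be the worst-case value of $f+\sum_{s>t}y_sg_s$ against at most $k$ further binary disruptions, with branches chosen optimally.

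**Lemma A1.** *The sequence $V_\tau(k)$, $k=0,1,\dots$, is non-decreasing and concave.*

**Proof.** Let $S(i)$ be the sum of the $i$ largest exposures on the initial path of $\tau$, or of all of them if there are fewer than $i$. This sequence is non-decreasing and concave. For a single plan, $V_\tau=f+S$. Otherwise, with subtrees $\tau'$ and $\tau''$,
$$V_\tau(k)=\max_{0\le i\le k}\Big\{S(i)+\min\big(V_{\tau'}(k-i),V_{\tau''}(k-i)\big)\Big\}. \tag{A1}$$
By induction, the minimum is non-decreasing and concave. The right-hand side equals its value at $k=0$ plus the sum of the $k$ largest increments of the two concave sequences taken together. It is therefore non-decreasing and concave. □

Call a node of length $t$ *$(n,W)$-safe* if some policy continuing from it keeps $f+\sum_{s>t}y_sg_s\le W$ against at most $n$ further binary disruptions. This forces $W\ge0$. Under $\mathcal U_d(\Gamma)$, the root is $(\Gamma,b)$-safe. Taking the first action of such a policy gives the following property.

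**(S)** *If a non-terminal node is $(n,W)$-safe and $n\ge1$, then it has a child, with exposure $g\le W$, that is both $(n,W)$-safe and $(n-1,W-g)$-safe.*

Fix an integer $\delta\ge1$. Put $p=1/(1+\delta)$ and $G_j(r)=\Pr(\mathrm{Bin}(r,p)\ge j)$, and define
$$u_j(n)=\frac{G_j(n+j-1)}{G_{j-1}(n+j-1)}\qquad(j\ge1,\ n\ge0).$$
Let $u_0(0)=0$ and $u_0(n)=1$ for $n\ge1$. Then $u_j(0)=0$, and $0<u_j(n)\le1$ for $n\ge1$.

**Lemma A2.** *Each $u_j$ is non-decreasing and concave, and*
$$\delta\,[u_j(n)-u_j(n-1)]=1-\frac{u_j(n)}{u_{j-1}(n)}\qquad(j,n\ge1). \tag{A2}$$

**Proof.** Applying $G_j(r)=p\,[G_{j-1}(r-1)+\delta G_j(r-1)]$ to the numerator and denominator gives
$$u_j(n)=\frac{1+\delta u_j(n-1)}{\delta+1/u_{j-1}(n)},$$
which is (A2).

Concavity is proved by induction on $j$; it is clear for $j=0$. Write $v_n=u_{j-1}(n)$, $e_n=v_n-v_{n-1}$, $D_n=u_j(n)-u_j(n-1)$ and $H_n=e_n(1-\delta D_n)-D_n$. Equation (A2) reads $\delta D_nv_n=v_n-u_j(n)$. At $n=1$ it gives $H_1=0$. Subtracting consecutive instances gives the two identities
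$$(1+\delta v_{n+1})(D_{n+1}-D_n)=e_{n+1}(1-\delta D_n)-D_n,\qquad H_{n+1}=\delta v_n(D_{n+1}-D_n).$$
Since $e_{n+1}\le e_n$ and $1-\delta D_n>0$, the right-hand side of the first is at most $H_n$. Thus $H_n\le0$ implies $D_{n+1}\le D_n$, which implies $H_{n+1}\le0$. Hence $u_j$ is concave. Being non-negative on all non-negative integers, it is also non-decreasing. □

### A.2. Proof of Theorem 1(a,b)

The following claim is proved by induction on $j\ge1$.

**Claim.** *If $v$ is $(n,W)$-safe and $n\ge1$, there is a review tree $\tau$ at $v$, of depth at most $j-1$, with $V_\tau(j\delta)\le W/u_j(n)$.*

Put $c=W/u_j(n)$ and let $t_0$ be the length of $v$. If $t_0=T$, then $f(v)\le W\le c$. Assume $t_0<T$.

**Step 1 (main path).** Define prices $\theta(r)=c\,[u_j(r)-u_j(r-1)]$ for $r\ge1$. By Lemma A2, they are non-negative and do not fall as $r$ decreases. Nodes $v_t$, counters $n_t\ge1$ and excesses $E_t\ge0$ are constructed so that
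$$v_t\text{ is }\big(n_t,\ c\,u_j(n_t)-E_t\big)\text{-safe}. \tag{A3}$$
Start at $t_0$ with $(v,n,0)$. Given $v_{t-1}$, let $v_t$ be the child supplied by (S), with exposure $g_t$.

- If $g_t\le\theta(n_{t-1})$, leave the counter and the excess unchanged.
- Otherwise, set $n_t=n_{t-1}-1$ and $E_t=E_{t-1}+g_t-\theta(n_{t-1})$.

Property (S) preserves (A3) in both cases. The counter never reaches zero, because $n_{t-1}=1$ implies $g_t\le c\,u_j(1)=\theta(1)$.

Let $S_t(i)$ be the sum of the $i$ largest exposures among $g_{t_0+1},\dots,g_t$, or of all of them if there are fewer. Each of these exposures is at most $\theta(n_t)$ plus its own contribution to $E_t$. By (A2),
$$S_t(\delta)\le E_t+\delta\theta(n_t)=E_t+c-c\,\frac{u_j(n_t)}{u_{j-1}(n_t)}. \tag{A4}$$
For $j=1$, (A3) gives $f(v_T)\le c\,u_1(n_T)-E_T$. Hence $f(v_T)+S_T(\delta)\le c$, and the single plan $v_T$ proves the claim.

**Step 2 (an exit at every date).** Let $j\ge2$. For each $t_0\le t\le T$, the induction hypothesis and (A3) give a tree $\tau_t$ at $v_t$, of depth at most $j-2$, with
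$$V_{\tau_t}((j-1)\delta)\le\frac{c\,u_j(n_t)-E_t}{u_{j-1}(n_t)}\le c\,\frac{u_j(n_t)}{u_{j-1}(n_t)}-E_t.$$
Define
$$F_t(i)=S_t(i)+V_{\tau_t}(j\delta-i),\qquad0\le i\le j\delta.$$
This bounds the cost of entering $\tau_t$ after $i$ disruptions. It is concave by Lemma A1, and $F_t(\delta)\le c$ by (A4).

**Step 3 (two exits suffice).** Call $t$ *early* if $F_t(i)\le c$ for all $i\ge\delta$, and *late* if $F_t(i)\le c$ for all $i\le\delta$. Every date is early or late, since values above $c$ on both sides of $\delta$ would contradict concavity.

The date $t_0$ is early, because $S_{t_0}=0$ makes $F_{t_0}$ non-increasing. The date $T$ is late, because $V_{\tau_T}$ is constant. If $t$ is the last early date before $T$, then $t+1$ is late.

Follow the main path to $v_t$ and hold a review there.

- If $i\ge\delta$ disruptions have occurred, enter $\tau_t$. The cost is at most $F_t(i)\le c$.
- Otherwise, move to $v_{t+1}$ and enter $\tau_{t+1}$. The count is then some $i'\le\delta$, and the cost is at most $F_{t+1}(i')\le c$.

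This tree has depth at most $j-1$, which proves the claim. Applying it at the root with $j=K+1$, $n=\Gamma$ and $W=b$ gives (3), because $1/u_{K+1}(\Gamma)=1+\Pr(B=K)/\Pr(B>K)$.

**Step 4 (explicit rate).** With no review and $\delta=\Gamma$, bound (3) equals $1/((1+1/\Gamma)^\Gamma-1)\le1$. This settles $K\le8$.

For $9\le K<\Gamma$, set $\delta=\lceil\Gamma/(K+1)\rceil$ and $k=\lceil\Gamma/\delta\rceil-1$. Then $k\le K$ and $k\delta<\Gamma\le(k+1)\delta$. Since $\delta<2\Gamma/(K+1)$, also $k\ge K/2$. Apply (3) with $k$ reviews.

The ratio $q=\Pr(B=k)/\Pr(B\ge k)$ decreases with the success probability $p$, and $p\ge k/(\Gamma+k)$. At $p=k/(\Gamma+k)$ the mean is the integer $k$. An integer binomial mean is a median [21], so $\Pr(B\ge k)\ge1/2$. Stirling's bounds [22] give $\Pr(B=k)\le\sqrt{(\Gamma+k)/(2\pi k\Gamma)}$. Therefore
$$q\le\sqrt{\frac2\pi\Big(\frac1k+\frac1\Gamma\Big)}\le\sqrt{\frac6{\pi K}}<\frac12.$$
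The loss is at most $q/(1-q)\le2q\le3/\sqrt{K+1}$. This proves (a).

**Step 5 (polyhedral set).** For a large integer $r$, replace each stage $t$ by $r$ consecutive copies with exposure $g_t/r$. The action $x_t$ is chosen in the first copy, and the other copies offer no choice.

A policy of cost at most $b$ under $\mathcal U_p(\Gamma)$ makes the root of the new instance $(\lfloor r\Gamma\rfloor,b)$-safe: take $y_t$ to be the fraction of copies of stage $t$ that are disrupted. Apply the claim with $j=K+1$ and $\delta=\lceil(r\Gamma+T)/(K+1)\rceil$.

Given $y\in\mathcal U_p(\Gamma)$, run the resulting tree with the first $\lceil ry_t\rceil$ copies of stage $t$ disrupted. This uses at most $r\Gamma+T\le(K+1)\delta$ disruptions and can only overstate the cost. Reviews falling among the copies of a stage can be held at the end of that stage, since no action is taken in between. The result is a $K$-review policy of cost at most $b/u_{K+1}(\lfloor r\Gamma\rfloor)$.

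As $r\to\infty$, the binomial law defining this ratio converges to the Poisson law of mean $K+1$. This gives the first inequality in (4). For the second, $\Pr(Q=K)=\Pr(Q=K+1)\le1/\sqrt{2\pi(K+1)}$. Passing to the limit in the binomial median property gives $\Pr(Q\ge K+1)\ge1/2$. □

### A.3. Proof of Theorem 1(c)

**Step 1 (instance).** Choose positive integers $n,\delta$ with $n\delta\le\Gamma$, and a real $\eta\ge\delta$. The horizon consists of $n$ rounds, each with two halves of $\delta$ stages. These are followed by $\Gamma-n\delta$ closing stages and one last stage with zero exposure.

A plan is a vector of *reports* $z=(z_1,\dots,z_{T-1})$ with $\sum_tz_t\le\Gamma$. Reports are binary under $\mathcal U_d$ and lie in $[0,1]$ under $\mathcal U_p$. The report $z_t$ is the action of stage $t+1$.

The *balance* $s$ is the sum of the reports in completed rounds, minus $\delta$ per completed round. Rounds are *active* until a round ends with $|s|\ge\eta$. In an active round that starts with balance $s$, the first half has exposure
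$$\varphi(s)=\frac12+\frac{s}{4\eta}.$$
The second half has exposure $\varphi(s)+\delta/(8\eta)$ if the first-half reports sum to at least $\delta/2$, and $\varphi(s)-\delta/(8\eta)$ otherwise.

Let $i$ be the number of active rounds and $s^*$ the balance after them. Then $|s^*|\le\eta+\delta\le2\eta$, and either $i=n$ or $|s^*|\ge\eta$. All later stages except the last have exposure $1$ if $s^*>0$, and $0$ otherwise.

All exposures lie in $[0,1]$. Set $f=\Gamma-\sum_tz_tg_t\ge0$, so that
$$J=\Gamma+\sum_t(y_t-z_t)g_t.$$
Reporting $z=y$ costs $\Gamma$. Thus $A\le\Gamma$ and $A-N\le\Gamma$.

**Step 2 (scenario).** Fix a policy with $K$ revisions. At the first stage of each round, inspect the incumbent and fully disrupt the half to which it gives the larger exposure, breaking ties arbitrarily. Disrupt all closing stages. This defines a scenario with exactly $\Gamma$ disruptions.

An active round is *spoiled* if the incumbent changes between its first stage and the first stage of its second half. The number $\sigma$ of spoiled rounds is at most $\min(i,K)$.

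**Step 3 (one round).** Put $\Phi(s)=s/2+s^2/(8\eta)$. Let $a$ and $a'$ be the sums of reports in the two halves of an active round, and let $D=a+a'-\delta$. Define
$$\Delta=\sum_{t\text{ in the round}}(y_t-z_t)g_t+\Phi(s+D)-\Phi(s).$$
Here $\Phi(s+D)-\Phi(s)=\varphi(s)D+D^2/(8\eta)$. In an unspoiled round the more exposed half is disrupted, so
$$8\eta\Delta=\begin{cases}\delta a-\delta D+D^2,&a\ge\delta/2,\\[2pt] \delta(\delta-a)+\delta D+D^2,&a<\delta/2.\end{cases}$$
Both expressions are at least $\gamma\delta^2$ with $\gamma=1/4$. If $\delta=1$ and reports are binary, they are at least $1$, so $\gamma=1$ may be used. In a spoiled round, disrupting the wrong half lowers $8\eta\Delta$ by $\delta^2$.

**Step 4 (total).** If $s^*>0$, the stages after the active rounds contain $\Gamma-i\delta$ disruptions and reports totalling at most $\Gamma-i\delta-s^*$. These stages therefore contribute at least $\max(s^*,0)$ to $J-\Gamma$. Moreover,
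$$\max(s^*,0)-\Phi(s^*)=\frac{|s^*|}2-\frac{(s^*)^2}{8\eta}\ge\frac{|s^*|}4.$$
Summing over the rounds gives
$$J-\Gamma\ge\frac{\delta^2(\gamma i-\sigma)}{8\eta}+\frac{|s^*|}4. \tag{A5}$$

Take $n=8(K+1)$, $\delta=\lfloor\Gamma/n\rfloor\ge\Gamma/(2n)$, $\eta=\delta\sqrt{K+1}$ and $\gamma=1/4$. If $i=n$, the first term of (A5) is at least $\eta/8$. If $|s^*|\ge\eta$, the sum is at least $-\eta/8+\eta/4$. In both cases,
$$J-\Gamma\ge\frac\eta8\ge\frac{\Gamma}{128\sqrt{K+1}},$$
which proves (5). □

### A.4. Proof of Proposition 1

If the incumbent is the plan executed when no further disruption occurs, it changes only after a disruption. Hence the loss is zero for $K=\Gamma$. Put $d=\Gamma-K\ge1$, so that $\lambda^2=d/((K+1)(\Gamma+1))$.

**Step 1 (lower bound in (a)).** If $\Gamma\ge8(K+1)$, use (5). Otherwise, apply (A5) with $\delta=\gamma=1$, $n=\Gamma$ and $\eta=\sqrt d$. It gives $J-\Gamma\ge\sqrt d/8$. Since now $\lambda\le\sqrt{8d}/(\Gamma+1)$, the loss is at least $\lambda/(8\sqrt8)$.

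**Step 2 (upper bound in (a): the policy).** If $d>\Gamma/4$, then $\lambda\ge1/(2\sqrt{K+1})$, and Theorem 1(a) gives loss at most $6\lambda$. Assume $d\le\Gamma/4$. Put
$$c=2b/\Gamma,\qquad\eta=\sqrt{6d},\qquad\theta(L)=c\max(0,1-L/\eta).$$
Run a policy of cost at most $b$ on an artificial scenario $z$, maintaining a lag $L$ that starts at zero. Call a stage *small* if $g_t\le c$ and fewer than $2d$ earlier small stages have been disrupted.

- At a stage that is not small, set $z_t=y_t$.
- At a small stage, set $z_t=1$ exactly when $g_t>\theta(L)$, and in that case decrease $L$ by one. Then, if the stage brings the second, fourth, sixth, … small disruption, increase $L$ by two.

Since $\theta(0)=c$, the lag stays non-negative. Thus $z$ never has more disruptions than $y$, and it is admissible.

Take as incumbent the continuation without further real disruptions. An odd-numbered small disruption does not change it. If $2d$ small disruptions occur, there are therefore at most $\Gamma-d$ revisions. Otherwise, every non-small disruption has exposure above $c$ and is copied into $z$, so there are fewer than $\Gamma/2$ of them. The number of revisions is then at most $\Gamma/2+d\le\Gamma-d$.

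**Step 3 (upper bound in (a): the cost).** At a small stage with current price $\theta_t$, the rule gives $(y_t-z_t)g_t\le(y_t-z_t)\theta_t$. Let $\Psi(L)=\sum_{l=1}^L\theta(l)\le c\eta/2$. Each artificial disruption at a small stage lowers $\Psi$ by exactly $\theta_t$.

Consider a completed pair of small disruptions, with lag $L$ just before the increase. Prices do not fall within the pair, so its two prices total at most
$$2\theta(L)\le\Psi(L+2)-\Psi(L)+3c/\eta.$$
There are at most $d$ completed pairs, and an unfinished pair adds at most $c$. Telescoping gives
$$J(x,y)-J(x,z)\le\frac{c\eta}2+\frac{3dc}\eta+c\le\frac{7b\sqrt d}\Gamma\le8\lambda b.$$
The last inequality uses $K+1\le\Gamma$ and $\Gamma\ge4$. Since $J(x,z)\le b$, part (a) follows.

**Step 4 (part (b): integer exposures).** Suppose that all exposures are integers. It is shown by induction on $k$ that a $(k,W)$-safe node has a review tree with $V_\tau(k)\le W$ and at most $2^k\binom{w+k}{k}$ leaves, where $w=\lfloor W\rfloor$. For $k=0$, or at a terminal node, one plan suffices.

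Otherwise, apply (S) repeatedly to obtain a path of $(k,W)$-safe nodes $v_t$, each of which is also $(k-1,W-g_t)$-safe. Induction gives trees $\tau_t$ at $v_t$ with
$$g_t+V_{\tau_t}(k-1)\le W.$$
Let $t^*$ be the first date on this path with $V_{\tau_t}(k)\le W$. It exists because $f(v_T)\le W$. For $t<t^*$, the increment $V_{\tau_t}(k)-V_{\tau_t}(k-1)$ exceeds $g_t$. Lemma A1 then gives
$$i\,g_t+V_{\tau_t}(k-i)\le W\qquad(1\le i\le k). \tag{A6}$$

Call $t<t^*$ an *exit* if $g_t>g_{t'}$ for all $t<t'<t^*$, and hold a review at each exit. If the first disruption occurs at a date $s<t^*$, enter $\tau_t$ at the first exit $t\ge s$. This exit maximises the exposure over $[s,t^*)$, so (A6) bounds the cost by $W$. If no disruption occurs before $t^*$, enter $\tau_{t^*}$. The cost is then at most $W$ whether or not stage $t^*$ is disrupted.

The exits have distinct exposures in $\{0,\dots,w\}$. Their trees together have at most
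$$\sum_{g=0}^w2^{k-1}\binom{w-g+k-1}{k-1}=2^{k-1}\binom{w+k}k$$
leaves, and $\tau_{t^*}$ has no more than this. The induction is complete.

**Step 5 (part (b): rounding).** Round every exposure up to a multiple of $h=\varepsilon b/\Gamma$. The root is then $(\Gamma,(1+\varepsilon)b)$-safe. In units of $h$, Step 4 applies with $w\le\Gamma(1+1/\varepsilon)$. The number of leaves is at most
$$2^\Gamma\binom{w+\Gamma}\Gamma\le\big(2e(2+1/\varepsilon)\big)^\Gamma\le(17/\varepsilon)^\Gamma.$$
For $\Gamma>\lceil9/\varepsilon^2\rceil$, Theorem 1(a) with $K=\lceil9/\varepsilon^2\rceil$ gives the final assertion. □

### A.5. Proof of Proposition 2

**Step 1 (part (a): prices).** Scale costs so that $b=1$, and label each budget as either fine or coarse. Put $\kappa=\varepsilon/10$, $\eta=\rho/\kappa$ and $\beta=1-2\kappa$. Then $\eta\ln(2m/\kappa)=\kappa$ and $\rho\le\kappa$.

Run a policy of cost at most $1$ on an artificial scenario $\zeta$. For a fine budget $i$, let $Z_i$ and $Y_i$ be the artificial and real usage so far, and let $\hat Y_i=\rho\lfloor Y_i/\rho\rfloor$. Its price is
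$$\theta_i=\frac\kappa{m\eta}\exp\frac{Z_i-\beta\hat Y_i}\eta.$$
Coarse budgets have price zero. The *surplus* of a shock $\xi$ at the current stage is $\ell_t(\xi)-\theta\cdot a_t(\xi)$.

Using a fixed tie-breaking rule, choose $\zeta_t$ to maximise the surplus among shocks that use no coarse budget. If the real shock $\xi_t$ has a larger surplus, set $\zeta_t=\xi_t$ instead. The surplus of $\zeta_t$ is thus non-negative and at least that of $\xi_t$.

Take as incumbent the continuation with zero real shocks. It changes only when some $\hat Y_i$ changes or a real shock uses a coarse budget. This happens at most $1/\rho$ times per budget.

**Step 2 (part (a): potential).** For each fine budget, let $w_i=(\kappa/m)\exp((Z_i-\beta Y_i)/\eta)$. Then $(1-\kappa)\theta_i\le w_i/\eta\le\theta_i$. In one stage the exponent changes by some $r$ with $|r|\le\kappa$, and $e^r-1\le r+\kappa|r|$. Hence $\sum_iw_i$ increases by at most
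$$(1+\kappa)\,\theta\cdot a_t(\zeta_t)-\beta(1-\kappa)^2\,\theta\cdot a_t(\xi_t).$$
Let $P$ and $R$ be the running sums of $\theta\cdot a_t(\zeta_t)$ and $\theta\cdot a_t(\xi_t)$, respectively. Then
$$0\le\sum_iw_i\le\kappa+(1+\kappa)P-(1-4\kappa)R. \tag{A7}$$

**Step 3 (part (a): admissibility and cost).** Suppose that $\zeta$ is admissible so far. Extending it by zeros, and using $f\ge0$ and the non-negative surpluses, gives $P\le\sum_t\ell_t(\zeta_t)\le1$. By (A7), $w_i\le2$, and therefore
$$Z_i\le\beta Y_i+\eta\ln(2m/\kappa)\le1-\kappa\le1-\rho.$$
The next artificial shock thus fits every fine budget. Artificial usage of a coarse budget never exceeds real usage. By induction, $\zeta$ is admissible.

Comparing surpluses and using (A7) and $P\le1$, the real cost is at most
$$1-P+R\le1-P+\frac{\kappa+(1+\kappa)P}{1-4\kappa}\le\frac{1+2\kappa}{1-4\kappa}\le1+\varepsilon.$$

**Step 4 (part (b)).** Concatenate $m$ copies of the binary instance of Section A.3, each with its own budget and with $\delta=1$, $n=\Gamma$ and $\eta=\sqrt\Gamma$. Then $0\le N\le A\le m\Gamma$. If copy $l$ has $\sigma_l$ spoiled rounds, (A5) shows that its cost exceeds $\Gamma$ by at least $(\Gamma-\sigma_l)/(8\sqrt\Gamma)$. Since $\sum_l\sigma_l\le m\Gamma/2$, the total cost exceeds $m\Gamma$ by at least $m\sqrt\Gamma/16$.

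**Step 5 (part (c)).** Take $f=0$ and $n+1$ stages. For $t\le n$, the shock is binary and uses $2^{t-n-1}$ of the budget, and the action of stage $t+1$ is a binary report $z_t$. A disruption costs $1$ while at most $K$ ones have been reported, and $0$ afterwards. The last shock $\xi\in[0,1]$ uses $\xi$ and costs $n2^n\max(0,\xi+Z-1)$, where $Z=\sum_tz_t2^{t-n-1}$. Truthful reporting costs at most $K+1$.

Against a policy with $K$ revisions, disrupt stage $t\le n$ exactly when the incumbent has $z_t=0$. If a one is ever reported for an undisrupted stage, stop disrupting and spend the remaining budget at the last stage. Then $Z$ exceeds the real usage in stages $1,\dots,n$ by at least $2^{-n}$, so the cost is at least $n$.

Otherwise, every reported one and every undisrupted stage requires a revision. At least $n-K$ stages are then disrupted at cost $1$ each. Letting $n\to\infty$ proves the assertion. □
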